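# An Asymptotic Formula for the Success Probability of $k$-means++ on Separable Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Delta_i$ be the optimal cost of clustering a point set with $i$ centers. Jaiswal and Garg [8] showed that if $\Delta_{k-1}/\Delta_k\ge 1+\gamma$, where $\gamma\ge512$ for $k$-means, then $k$-means++ seeding returns an $O(1)$-approximation with probability $\Omega(1/k)$. We replace this one-sided, worst-case bound by a two-sided formula that holds on every such instance. Let $X$ consist of one uniformly random point from each optimal cluster, let $\phi_X$ be its cost, and let $T(X)$ be an explicit coupon-collector time. For every ratio $1\le\rho\le\gamma/16$, the probability of a $\rho$-approximation is
$$\exp\Big(-I\pm O\big(\sqrt{(\rho/\gamma)(1+I)}\big)\Big),\qquad\text{where}\quad e^{-I}=\mathbf{Exp}\big[\mathbf 1\{\phi_X\le\rho\Delta_k\}\,e^{-T(X)\phi_X}\big].$$
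The formula extends to any prescribed family of $\rho$-approximate solutions, so it also describes which solutions are returned. The error term has the best possible order, and the range of $\rho$ is optimal up to a constant factor. The result also holds for metric $k$-median and, with constants depending on $\mu$, for smooth $\mu$-similar Bregman divergences.

## 1 Introduction

Fix a domain $\mathcal X$ with a distance measure $D:\mathcal X\times\mathcal X\to\mathbb R_{\ge0}$. Write $D(p,C)=\min_{c\in C}D(p,c)$ and $\phi_C(A)=\sum_{p\in A}D(p,C)$. We study the following problem.

> The input is a collection $P$ of $n$ points of $\mathcal X$, possibly with repetitions, and an integer $k\ge2$. The task is to choose $k$ centers $C\subseteq\mathcal X$ with the least cost $\phi_C(P)$.

Squared Euclidean distance gives the $k$-means problem. We denote the optimal cost with $i$ centers by $\Delta_i$, and assume that $\Delta_k>0$. The $k$-means++ seeding procedure chooses its centers one at a time.

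> (**SampAlg**) Start with one uniformly random point of $P$. While the current set $C$ has fewer than $k$ points, add a point of $P$, choosing $p$ with probability $D(p,C)/\phi_C(P)$.

The procedure is usually run several times and the best run is kept. The number of runs needed is the reciprocal of the probability that one run succeeds. We compute this probability for separable data.

*Previous work.* Arthur and Vassilvitskii [3] proved that the worst-case expected approximation ratio of **SampAlg** is $\Theta(\log k)$. Its exact value was recently found by Reddy [12] for $k$-means and by Kaplan and Naori [9] for metric $k$-median. On general inputs a constant ratio can be exponentially unlikely [6], even in the plane [5]. Rozhoň [13] showed that it has constant probability if $k$ itself is random.

Ostrovsky et al. [11] introduced the separation condition
$$\Delta_{k-1}\ge(1+\gamma)\,\Delta_k. \tag{1}$$
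They, and Ackermann and Blömer [2] for Bregman divergences, showed that under (1) this kind of sampling gives a constant ratio with probability $2^{-O(k)}$. The closest work to ours is that of Jaiswal and Garg [8]. They assume a centroid property and
$$D(x,y)\le\tfrac1\alpha D(y,x),\qquad D(x,z)\le\tfrac1\beta\big(D(x,y)+D(y,z)\big), \tag{2}$$
where $0<\alpha,\beta\le1$. For $\gamma=32/(\alpha\beta)^4$ they obtain ratio $8/(\alpha\beta)^2$ with probability $\Omega(1/k)$. For $k$-means this means $\gamma=512$ and ratio $32$. Agarwal, Jaiswal and Pal [1] obtained probability $\Omega(1/k)$ for approximation-stable data with large clusters. These results bound the success probability from below over a class of inputs. They do not determine it for a given input.

*Our contribution.* We determine the success probability of each separable instance, including the leading constant in its exponent. We do so for all ratios up to a constant multiple of $\gamma$, including ratios arbitrarily close to $1$. We use one property of the distance measure. Throughout, $d=\sqrt D$.

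**Definition 1 (Lipschitz property).** *Let $\kappa\ge1$. The measure $D$ is $\kappa$-Lipschitz if $D(x,y)=0$ exactly when $x=y$, and*
$$|d(p,c)-d(x,c)|\le\kappa\, d(p,x)\qquad\text{for all }p,x,c\in\mathcal X.$$

If $d$ is a metric, then $\kappa=1$. This covers $k$-means, Mahalanobis distances, and $k$-median and $k$-means in any metric space.

A $\mu$-similar Bregman divergence, with a twice continuously differentiable generator $f$ on a full-dimensional convex domain, has $\kappa=1/\mu$. Indeed, in suitable coordinates $\mu\|p-c\|^2\le D(p,c)\le\|p-c\|^2$. Hence $\nabla^2f$ has eigenvalues in $[0,2]$, and $\|\nabla_pD(p,c)\|\le2\|p-c\|$. It follows that $|d(p,c)-d(x,c)|\le\mu^{-1/2}\|p-x\|\le d(p,x)/\mu$.

Fix optimal centers $c_1,\dots,c_k$ with clusters $A_1,\dots,A_k$, placing all copies of a point in the same cluster. Let $n_i=|A_i|$.

**Definition 2 (Transversal).** *A transversal is a set $X=\{x_1,\dots,x_k\}$ with $x_i\in A_i$. In a random transversal the $x_i$ are independent and uniform.*

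**Definition 3 (Cover time and energy).** *Let $a_i(X)=n_i\min_{j\ne i}D(x_i,x_j)$. The cover time $T(X)$ is the unique $T>0$ with*
$$\sum_{i=1}^k e^{-a_i(X)T}=1 .$$
*The energy of $X$ is $\mathcal E(X)=T(X)\,\phi_X(P)$.*

**Theorem 1 (Main Theorem).** *Let $D$ be $\kappa$-Lipschitz, let $P$ satisfy (1) with $\gamma\ge512\kappa^4$, and let $1\le\rho\le\gamma/(16\kappa^4)$. Let $\mathcal F$ be any nonempty family of $k$-subsets of $P$, each of cost at most $\rho\Delta_k$. For a random transversal $X$, put*
$$I=-\ln\mathbf{Exp}\big[\mathbf 1\{X\in\mathcal F\}\,e^{-\mathcal E(X)}\big].$$
*Then*
$$\Big|\ln\mathbf{Pr}[\textbf{SampAlg}\text{ returns a member of }\mathcal F]+I\Big|=O\Big(\sqrt{\tfrac{\rho}{\gamma}(1+I)}\Big),$$
*where the hidden constant depends only on $\kappa$.*

For $k$-means, the hypothesis is exactly that of [8], and the range of $\rho$ includes their ratio $32$. For $\mu$-similar divergences, the parameters $\alpha=\mu$ and $\beta=\mu/2$ give $\gamma=512/\mu^8$ and ratio $32/\mu^4$ in [8]. These values are also covered.

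Whenever the probability tends to zero, Theorem 1 gives its logarithm up to a factor $1+o(1)$, even for fixed $\gamma$. Section 3 draws the following conclusions.

- The bound $\Omega(1/k)$ follows with room to spare.
- If $\rho\ge5\kappa^2$ is fixed and $\gamma/\sqrt{\ln k}\to\infty$, the success probability is $(1+o(1))e^{-I}$. A successful output is then asymptotically distributed in proportion to $e^{-\mathcal E(X)}$.
- For $k$-means with large $\gamma$, the formula reduces to a product over the clusters.
- Neither the error term nor the range of $\rho$ can be improved by more than a constant factor.

The Lipschitz property does not follow from (2). For measures that satisfy only (2) we do not obtain a formula. Section 4 shows that our method still improves the theorem of [8] for them, and removes the centroid property.

*Techniques.* We compare **SampAlg** with a process that first draws a random transversal and then opens its points at random times. The comparison is an exact identity with two correction factors. The first is a likelihood ratio $W$, which accounts for non-uniform sampling inside clusters. Its factors cannot be bounded one at a time, since their errors may add up to order $\sqrt{k/\gamma}$. We show that these errors cancel. The second factor $e^{-Y}$ accounts for never sampling a cluster twice. Here $Y$ is close to $\phi_X(P)$ times the time at which the last point opens. The main step shows that this time is concentrated around $T(X)$, although the opening rates interact through an arbitrary geometry.

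Continuous-time embeddings are classical for coupon collecting [7], and exponential clocks were applied to $k$-means++ in [10]. Races between uncovered clusters and wasted samples also appear in [6, 9, 12], for particular instances or for worst-case comparisons. The weights $a_i$ refine the quantity $T_{min}=\min_{i\neq j}n_iD(c_i,c_j)$ of [8]. Lemma 3 uses a standard device for self-normalized martingales, as in [4].

## 2 Proof of Theorem 1

Hidden constants depend only on $\kappa$. Scaling $D$ changes neither the algorithm nor the energy, so we assume that $\gamma\Delta_k=1$. Put $\delta=\rho/\gamma$. Then
$$\Delta_{k-1}\ge1+\Delta_k,\qquad \sqrt{\Delta_k}\le\frac{0.045}{\kappa^2},\qquad \Delta_k\le\delta\le\frac1{16\kappa^4}.$$
Call a $k$-subset of $P$ *cheap* if its cost is at most $\delta$. Every member of $\mathcal F$ is cheap.

Let $v_i=\phi_{\{c_i\}}(A_i)$ and $\ell_i=\min_{j\ne i}d(c_i,c_j)$. For $x\in A_i$ let $z(x)=\phi_{\{x\}}(A_i)$. For a transversal let $Z(X)=\sum_iz(x_i)$, so that $Z(X)\ge\phi_X(P)$.

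Definition 1 gives
$$d(x,y)\le\kappa\,d(y,x),\qquad d(x,y)\le\kappa\big(d(x,c)+d(y,c)\big). \tag{3}$$
By the second inequality, a uniform $x\in A_i$ has $\mathbf{Exp}[z(x)]\le4\kappa^2v_i$. Definition 1 also gives $|d(p,C)-d(x,C)|\le\kappa d(p,x)$. By Minkowski's inequality, for every $x\in\mathcal X$ and every finite nonempty $C$,
$$\Big|\sqrt{\phi_C(A_i)}-\sqrt{n_i}\,d(x,C)\Big|\le\kappa\sqrt{\phi_{\{x\}}(A_i)}. \tag{4}$$

We first describe the cheap sets.

**Lemma 1.** *Every cheap set $X$ is a transversal and satisfies*
$$Z(X)\le\min\{9\kappa^2\phi_X(P),\ 1/(8\kappa^2)\}.$$
*Moreover, for every $i$ we have $a_i(X)\ge1/3$, and $\phi_C(A_i)\ge7/8$ for every nonempty $C\subseteq X\setminus\{x_i\}$.*

*Proof.* By separation, serving $A_i$ from the other optimal centers costs at least $1$. So (4) gives $\sqrt{n_i}\,\ell_i\ge1-\kappa\sqrt{v_i}\ge0.95$. Let $x_i\in X$ minimize $d(c_i,\cdot)$. Again by (4),
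$$\sqrt{n_i}\,d(c_i,x_i)\le\sqrt{\phi_X(A_i)}+\kappa\sqrt{v_i}\le0.3/\kappa. \tag{5}$$
Thus $d(c_i,x_i)\le\ell_i/(3\kappa)$. If $x_i$ belonged to $A_j$ with $j\ne i$, we would have
$$\ell_i\le d(x_i,c_j)+\kappa d(c_i,x_i)\le d(x_i,c_i)+\kappa d(c_i,x_i)\le2\kappa d(c_i,x_i)\le\tfrac23\ell_i,$$
which is impossible. Hence $x_i\in A_i$, and $X$ is a transversal.

By (4) and (5), $\sqrt{z(x_i)}\le\sqrt{\phi_X(A_i)}+2\kappa\sqrt{v_i}$. Minkowski's inequality gives
$$\sqrt{Z(X)}\le\sqrt{\phi_X(P)}+2\kappa\sqrt{\Delta_k}\le\min\{3\kappa\sqrt{\phi_X(P)},\ 0.34/\kappa\}.$$
Next, $1\le\Delta_{k-1}\le Z(X)+\phi_{X\setminus\{x_i\}}(A_i)$, so $\phi_C(A_i)\ge7/8$. Finally, (4) gives $\sqrt{a_i(X)}\ge\sqrt{7/8}-\sqrt{1/8}>\sqrt{1/3}$. □

We now define the *reference process*. Independently draw a random transversal $X$, an index $i_0$ with $\mathbf{Pr}[i_0=i]=n_i/n$, and exponential variables $\xi_1,\dots,\xi_k$ of mean $1$. Let $C_t\subseteq X$ be the set of points open at time $t$. The point $x_{i_0}$ opens at time $\tau_{i_0}=0$. Every other point $x_i$ opens at the time $\tau_i$ at which
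$$\int_0^{\tau_i}\phi_{C_t}(A_i)\,dt=\xi_i .$$
We call $\phi_{C_t}(A_i)$ the *rate* of $i$. If $X$ is cheap, Lemma 1 gives
$$\tau_i\le\tfrac87\xi_i\qquad\text{for all }i. \tag{6}$$
Let $\tau=\max_i\tau_i$, and define
$$H_t=\sum_{i:\,\tau_i\le t}\phi_{C_t}(A_i),\qquad Y=\int_0^\tau H_t\,dt .$$
For $i\ne i_0$ let $w_i=n_iD(x_i,C)/\phi_C(A_i)$, where $C$ is the open set just before time $\tau_i$. Let $W=\prod_{i\ne i_0}w_i$.

**Lemma 2.** *For every family $\mathcal F$ of transversals,*
$$\mathbf{Pr}[\textbf{SampAlg}\text{ returns a member of }\mathcal F]=\mathbf{Exp}\big[\mathbf 1\{X\in\mathcal F\}\,We^{-Y}\big].$$

*Proof.* We compute the contribution to the right side of one transversal opened in one given order. The first point contributes $(n_{i_0}/n)(1/n_{i_0})=1/n$.

Suppose that the open set is $C$, with $H_t=H$, and put $U=\phi_C(P)-H$. By memorylessness, the next index is $i$ with probability $\phi_C(A_i)/U$, after an independent exponential wait of rate $U$. The expected factor that this wait contributes to $e^{-Y}$ is $U/(U+H)$. Including the probability $1/n_i$ of the point $x_i$, the step contributes
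$$\frac1{n_i}\cdot\frac{\phi_C(A_i)}{U}\cdot\frac U{U+H}\cdot w_i=\frac{D(x_i,C)}{\phi_C(P)} .$$
These are the probabilities used by **SampAlg**. Summing over transversals and orders proves the lemma. □

The next lemma bounds the moments of $W$ independently of $k$.

**Lemma 3.** *For every real $q$ with $|q|\ge1$, we have $\mathbf{Exp}[\mathbf 1\{X\text{ is cheap}\}\,W^q]\le e^{O(q^2\delta)}$.*

*Proof.* Reveal $i_0$ and all the $\xi_i$, and then reveal the points of $X$ as they open. At each step the revealed information determines the next index $i$, and $x_i$ is still uniform in $A_i$.

Consider a step at which the nonempty open set $C$ is contained in some cheap set. Expectations in this paragraph are conditional on the revealed information. Write $w=w_i$ and $z=z(x_i)$. We have $\mathbf{Exp}[w]=1$ and $\mathbf{Exp}[z]=O(v_i)$. By (4) and Lemma 1,
$$|\sqrt w-1|\le\kappa\sqrt{8z/7}.$$
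Let $\chi$ be the indicator of $z\le1/(8\kappa^2)$. If $\chi=1$, then $|\sqrt w-1|\le1/\sqrt7$, so both $\ln^2w$ and $|\ln w-(w-1)|$ are $O(z)$. If $\chi=0$, then $|w-1|=O(z)$. Since $\mathbf{Exp}[w-1]=0$, it follows that
$$|\mathbf{Exp}[\chi\ln w]|=O(v_i),\qquad\mathbf{Exp}[\chi\ln^2w]=O(v_i).$$
Every real $s$ satisfies $e^{s-s^2/2}\le1+s+s^2/2$. Taking $s=q\ln w$ gives
$$\mathbf{Exp}\big[\chi\,w^qe^{-(q^2/2)\ln^2w}\big]\le e^{O(q^2v_i)} .$$

By Lemma 1, $C\cup\{x_i\}$ can be contained in a cheap set only if $\chi=1$. Multiplying the conditional bounds over all steps therefore gives
$$\mathbf{Exp}\Big[\mathbf 1\{X\text{ is cheap}\}\,W^q\,e^{-(q^2/2)\sum_{i\ne i_0}\ln^2w_i}\Big]\le e^{O(q^2\Delta_k)} .$$
For cheap $X$ we have $\sum_{i\neq i_0}\ln^2w_i=O(Z(X))=O(\delta)$. Since $\Delta_k\le\delta$, the lemma follows. □

We next show that the last point opens at about time $T(X)$.

**Lemma 4.** *Condition on a cheap $X$ and on $i_0$, and let $T=T(X)$. For all $y\ge0$,*
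$$\mathbf{Pr}[\,|\tau-T|>y\,]\le(2+T)^{O(1)}\,e^{-y/(5\kappa^2)} .$$

*Proof.* We may assume that $y\ge K\ln(2+T)$ for a sufficiently large constant $K$, since otherwise the bound is trivial. Write $a_i=a_i(X)$, and let $\varepsilon=1/(50(2+T))\le1/100$.

Call $i$ *regular* if $\kappa^2z(x_i)\le\varepsilon^2$. By Lemma 1, at most $N=\varepsilon^{-2}$ indices are irregular. For regular $i$ and nonempty $C\subseteq X\setminus\{x_i\}$, we have $n_iD(x_i,C)\ge a_i\ge1/3$, so (4) gives
$$(1-4\varepsilon)\,n_iD(x_i,C)\le\phi_C(A_i)\le(1+4\varepsilon)\,n_iD(x_i,C). \tag{7}$$

*Upper tail.* A regular index has rate at least $(1-4\varepsilon)a_i$ until it opens. Also $(1-4\varepsilon)(T+y)\ge T+0.6y$ for $y\ge1$. Using (6) for the irregular indices, we get
$$\mathbf{Pr}[\tau>T+y]\le\sum_ie^{-a_i(T+0.6y)}+Ne^{-7y/8}\le(1+N)e^{-y/5}.$$

*Lower tail.* We may assume that $y<T$, so $T$ is also large. Let $u(a)=|\{i:a_i\le a\}|$. By the definition of $T$,
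$$\int_0^\infty Te^{-aT}u(a)\,da=1=\int_0^\infty e^{-a}\,da .$$
Hence we can fix a value $a$ with
$$u:=u(a)\ge e^{a(T-1)}/T. \tag{8}$$
Since $u>0$, we have $a\ge1/3$.

The difficulty is that an index counted by $u$ may have a rate far above $a$ while its neighbors are closed. We control this early period by pairing indices. Call an ordered pair $(j,g)$ of distinct indices *admissible* if
$$a_j\le a,\qquad n_j\le\kappa^2n_g,\qquad n_jD(x_j,x_g)\le4\kappa^2a .$$
Let $\pi(i)\neq i$ be an index with $a_i=n_iD(x_i,x_{\pi(i)})$.

*Claim.* There are at least $u/5$ disjoint admissible pairs $(j,g)$ in which $j$ is regular and $j\ne i_0$.

*Proof.* We use two observations.

First, if $a_i\le a$, then $(i,\pi(i))$ or $(\pi(i),i)$ is admissible. The former is admissible if $n_i\le\kappa^2n_{\pi(i)}$. Otherwise (3) gives $a_{\pi(i)}\le n_{\pi(i)}D(x_{\pi(i)},x_i)\le a_i$, and the latter is admissible.

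Second, suppose that $i\neq i'$ satisfy $a_i,a_{i'}\le a$, $\pi(i)=\pi(i')$ and $n_i\le n_{i'}$. Then (3) gives $\sqrt{n_i}\,d(x_i,x_{i'})\le2\kappa\sqrt a$, so $(i,i')$ is admissible.

Take a maximal family of disjoint admissible pairs, and let $m$ be its size. By the two observations, $\pi$ maps the unpaired indices with $a_i\le a$ injectively to paired indices. Hence $u\le4m$. Discard the at most $N+1$ pairs whose first index is irregular or equals $i_0$. By (8), $u$ is exponentially large in $T$, whereas $N=O(T^2)$. So at least $u/5$ pairs remain. □

Fix one of these pairs $(j,g)$. We bound the rate of $j$ while $x_j$ is closed, writing $C$ for the open set.

- While $x_g$ is closed, Definition 1 and (4) give
$$\sqrt{n_j}\,d(x_j,C)\le\kappa\sqrt{n_j}\,d(x_j,x_g)+\kappa\sqrt{n_g}\,d(x_g,C)\le2\kappa^2\sqrt a+\kappa\big(\sqrt{\phi_C(A_g)}+1\big).$$
Since $a\ge1/3$ and $\phi_C(A_g)\ge7/8$, (7) shows that the rate is $O(a\,\phi_C(A_g))$. Its integral over this period is $O(a\,\xi_g)$.
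- Once $x_g$ is open, the rate is at most $4.2\kappa^2a$, by (7).
- Once $x_{\pi(j)}$ is open, the rate is at most $(1+4\varepsilon)a$, by (7).

Put $h=y/(5\kappa^2)$ and $\theta=a(T-1-y/50)>0$. Suppose that $\xi_g\le1$ and $\xi_{\pi(j)}\le h$. By (6), the integral of the rate up to time $\min\{\tau_j,T-y\}$ is at most
$$O(a)+4.2\kappa^2a\cdot\tfrac87h+(1+4\varepsilon)a(T-y)\le a\big(T-y/25+O(1)\big)\le\theta .$$
If also $\xi_j>\theta$, then $\tau\ge\tau_j>T-y$.

Let $B_j$ be the event that $\xi_g\le1$ and $\xi_j>\theta$. These events are independent because the pairs are disjoint. Each has probability at least $e^{-\theta}/2$. By (8) and $y\ge K\ln(2+T)$, the probability that none occurs is at most
$$\exp\big(-ue^{-\theta}/10\big)\le\exp\big(-e^{y/150}/(10T)\big)\le e^{-y}.$$

Now order the pairs, and condition on $B_j$ being the first of these events to occur. The condition is the intersection of $\{\xi_j>\theta\}$, $\{\xi_g\le1\}$ and the complements of the earlier events. These involve disjoint sets of variables. Since $\pi(j)\ne j$, the variable $\xi_{\pi(j)}$ appears in at most one of them, and that one has probability at least $1/e$. So the conditional probability that $\xi_{\pi(j)}>h$ is at most $e^{1-h}$. Altogether,
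$$\mathbf{Pr}[\tau\le T-y]\le e^{-y}+e^{1-h}\le4e^{-y/(5\kappa^2)} .$$
This proves Lemma 4. □

We can now compare $Y$ with the energy.

**Lemma 5.** *Condition on a cheap $X$, and let $\phi=\phi_X(P)$ and $T=T(X)$. Then*
$$\mathbf{Exp}\big[e^{\frac43|Y-\mathcal E(X)|}\big]\le(2+T)^{O(\phi)} .$$

*Proof.* For $p\in A_i$, let $x_{j(p)}$ be its nearest point in $X$. The contribution of $p$ to $H_t$ always lies in $[0,D(p,x_i)]$. It equals $D(p,X)$ once $x_i$ and $x_{j(p)}$ are both open. Therefore
$$|Y-\phi\tau|\le\sum_i\sum_{p\in A_i}D(p,x_i)\max\{\tau_i,\tau_{j(p)}\}=Z(X)\,S,$$
where $S$ is a fixed convex combination of variables of the form $\max\{\tau_i,\tau_j\}$. By convexity and (6), $\mathbf{Exp}[e^{S/2}]\le2\,\mathbf{Exp}[e^{4\xi_1/7}]<5$. Since $16Z(X)/3\le1$, Jensen's inequality and Lemma 1 give
$$\mathbf{Exp}\big[e^{\frac83|Y-\phi\tau|}\big]\le5^{16Z(X)/3}=e^{O(\phi)} .$$
Integrating Lemma 4 gives $\mathbf{Exp}[e^{|\tau-T|/(6\kappa^2)}]\le(2+T)^{O(1)}$. Since $16\kappa^2\phi\le1$, Jensen's inequality gives
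$$\mathbf{Exp}\big[e^{\frac83\phi|\tau-T|}\big]\le(2+T)^{O(\phi)} .$$
As $|Y-\mathcal E(X)|\le|Y-\phi\tau|+\phi|\tau-T|$, the Cauchy–Schwarz inequality finishes the proof. □

*Proof of Theorem 1.* By Lemma 1, $\mathcal F$ consists of transversals, so $0\le I<\infty$. Put
$$\eta=\sqrt{\delta(1+I)},\qquad q=\sqrt{(1+I)/\delta}\ge4 .$$
Then $q\delta=\eta$ and $I/q\le\eta$. Define a new probability measure by
$$\widetilde{\mathbf{Exp}}[V]=e^I\,\mathbf{Exp}\big[\mathbf 1\{X\in\mathcal F\}\,e^{-\mathcal E(X)}\,V\big].$$
This changes the law of $X$, but not the law of the process given $X$. Let $R=Y-\mathcal E(X)$. By Lemma 2, the probability in the theorem equals $e^{-I}\,\widetilde{\mathbf{Exp}}[We^{-R}]$. We must show that the last factor is $e^{\pm O(\eta)}$.

Since $\mathcal E\ge0$, Lemma 3 gives
$$\widetilde{\mathbf{Exp}}[W^{\pm q}]^{1/q}\le e^{I/q+O(q\delta)}=e^{O(\eta)}. \tag{9}$$
For cheap $X$, in the notation of Lemma 5,
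$$\phi\ln(2+T)\le\phi(1+\sqrt T)\le\delta+\sqrt{\delta\,\mathcal E(X)} .$$
By the arithmetic-geometric mean inequality, the bound of Lemma 5 is therefore at most $e^{\mathcal E(X)/q+O(q\delta)}$. We also have $\widetilde{\mathbf{Exp}}[e^{\mathcal E(X)}]\le e^I$. Jensen's inequality now gives
$$\widetilde{\mathbf{Exp}}\big[e^{\frac43|R|}\big]\le e^{I/q+O(q\delta)}=e^{O(\eta)}. \tag{10}$$

The exponent conjugate to $q$ is at most $4/3$. By Hölder's inequality, (9) and (10), both $\widetilde{\mathbf{Exp}}[We^{-R}]$ and $\widetilde{\mathbf{Exp}}[W^{-1}e^{R}]$ are at most $e^{O(\eta)}$. Their product is at least $1$, so the first is also at least $e^{-O(\eta)}$. □

## 3 Consequences and sharpness of Theorem 1

We keep the assumptions of Theorem 1. Let $p_\rho$ be the probability of a $\rho$-approximation. Let $I_\rho$ be the value of $I$ for the family of all cheap sets. The first corollary uses only the crudest bound on the cover time.

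**Corollary 1.** *If $\rho\ge5\kappa^2$, then $I_\rho\le\ln5+(15\kappa^2/\gamma)\ln k$. Consequently $p_\rho=\Omega(k^{-16\kappa^2/\gamma})=\Omega(k^{-1/32})$.*

*Proof.* Normalize $\gamma\Delta_k=1$. By Markov's inequality, a random transversal has $Z(X)\le5\kappa^2/\gamma$ with probability at least $1/5$. Such an $X$ is cheap, and $a_i(X)\ge1/3$ gives $T(X)\le3\ln k$. This bounds $I_\rho$. By Theorem 1, $\ln(1/p_\rho)\le\frac{16}{15}I_\rho+O(1)$. □

The freedom to choose $\mathcal F$ yields the distribution of a successful output.

**Corollary 2.** *Suppose that a cheap set exists, and let $\eta=\sqrt{(\rho/\gamma)(1+I_\rho)}$. Let $\nu$ be the distribution on cheap sets with $\nu(X)\propto e^{-\mathcal E(X)}$. Conditioned on being a $\rho$-approximation, the output of* **SampAlg** *is within total variation distance $O(\eta)$ of $\nu$.*

*If $\rho\ge5\kappa^2$ is fixed and $\gamma/\sqrt{\ln k}\to\infty$, then $\eta\to0$ and $p_\rho=(1+o(1))e^{-I_\rho}$.*

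*Proof.* We may assume that $\eta\le1$. A family $\mathcal F$ with $\nu(\mathcal F)\ge1/2$ has $I=I_\rho-\ln\nu(\mathcal F)\le I_\rho+\ln2$. Two applications of Theorem 1 show that its conditional probability is $\nu(\mathcal F)e^{\pm O(\eta)}$. Every other family is the complement of such a family. The last statement follows from Corollary 1 and Theorem 1. □

For $k$-means with large $\gamma$, the formula can be evaluated one cluster at a time. Let $T^*$ be the cover time of Definition 3, computed with the optimal centers in place of the $x_i$. Put
$$F=-\sum_{i=1}^k\ln\Big(\frac1{n_i}\sum_{x\in A_i}e^{-T^*\phi_{\{x\}}(A_i)}\Big).$$

**Corollary 3.** *For $k$-means with $\gamma\ge512$ and $2<\rho\le\gamma/16$, we have $T^*\Delta_k\le F\le2T^*\Delta_k$ and*
$$\big|\ln(1/p_\rho)-F\big|=O\Big(\sqrt{\rho/\gamma}\,(1+F)+\ln\frac{\rho}{\rho-2}\Big).$$

*Proof.* Let $X$ be cheap. By (5), $d(c_i,x_i)\le\sigma\ell_i$, where $\sigma=\min\{1/3,3\sqrt\delta\}$. So $d(x_i,x_j)/d(c_i,c_j)$ lies between $1-2\sigma$ and $1+2\sigma$. Hence $T(X)/T^*$ lies between $(1+2\sigma)^{-2}$ and $(1-2\sigma)^{-2}$.

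For $p\in A_i$ and $j\ne i$, we have $\ell_i,\ell_j\le d(c_i,c_j)\le2d(p,c_j)$. This gives $d(p,x_j)\ge(1-2\sigma)d(p,c_j)$ and $d(p,x_i)\le(1+2\sigma)d(p,c_j)$. Hence $\phi_X(P)\ge\big(\frac{1-2\sigma}{1+2\sigma}\big)^2Z(X)$. So there is $\lambda\ge1$ with $\lambda=1+O(\sqrt\delta)$ such that every cheap $X$ satisfies
$$T^*Z(X)/\lambda\le\mathcal E(X)\le\lambda T^*Z(X).$$

Let $G(t)=-\ln\mathbf{Exp}[e^{-tZ}]$ for a random transversal. This function is concave, with $G(0)=0$ and $G(T^*)=F$. For $k$-means, $Z\ge\Delta_k$ and $\mathbf{Exp}[Z]=2\Delta_k$. Together with Jensen's inequality, these give the bounds on $F$.

By concavity, $I_\rho\ge G(T^*/\lambda)\ge F/\lambda$. In the other direction, two non-increasing functions of $Z$ are non-negatively correlated, so
$$e^{-I_\rho}\ge\mathbf{Exp}\big[\mathbf 1\{Z\le\rho\Delta_k\}e^{-\lambda T^*Z}\big]\ge(1-2/\rho)\,e^{-G(\lambda T^*)}\ge(1-2/\rho)\,e^{-\lambda F}.$$
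The corollary now follows from Theorem 1. □

The shapes of the clusters thus affect the leading term. If all points of each cluster are equidistant from its centroid, then $F=2T^*\Delta_k$. If almost all of them lie at the centroid, then $F$ is close to $T^*\Delta_k$.

We finish this section with two examples in which $\kappa=1$ and centers are restricted to data points.

**Proposition 1.** *Let $\gamma\ge512$.*

*(a) The conclusion of Theorem 1 fails for $\rho=\gamma$.*

*(b) For every $k\ge2$ there are an instance satisfying (1) and a family $\mathcal F$, with $\rho=1$ and $I=\Theta(k)$, for which the error in Theorem 1 is $\Omega(\sqrt{(1+I)/\gamma})$.*

*Proof.* (a) Take $k+1$ points with $D=1$ between any two, except for one pair with $D=1/\gamma$. Then $\Delta_k=1/\gamma$ and $\Delta_{k-1}=1+1/\gamma$. Every $k$-subset is a $\gamma$-approximation, so $p_\gamma=1$. However, every transversal has $T(X)\ge\ln(k-1)$. So $I_\gamma\ge\ln(k-1)/\gamma$, which is unbounded as $k\to\infty$.

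(b) Let $m=k-1$ and $h=(2m\gamma+1)^{-1/2}$. Use squared Euclidean distance in $\mathbb R^m$. Take a large number of copies of the origin, and the points $(1\pm h)e_i$ for $1\le i\le m$. Optimal solutions contain the origin. An axis then costs $2+2h^2$, $4h^2$ or $0$ when it receives zero, one or two further centers. So $\Delta_k=4mh^2$ and $\Delta_{k-1}-\Delta_k=2-2h^2=\gamma\Delta_k$.

Let $\mathcal F_+$ consist of the sets formed by a copy of the origin and all points $(1+h)e_i$. Define $\mathcal F_-$ in the same way from the points $(1-h)e_i$. All these sets are optimal. The corresponding values of $I$ are
$$I_\pm=m\ln2+\frac{\Delta_kT_0}{(1\pm h)^2}$$
for a common $T_0\le\frac12\ln k\le m/2$. Since $\Delta_k\le2/\gamma$, we have $I_\pm=\Theta(m)$ and $|I_+-I_-|\le hm$.

Given that the first center is at the origin, the probabilities of the two families have ratio $\big(\frac{1+h}{1-h}\big)^{2m}\ge e^{4hm}$. With enough copies of the origin, the unconditional ratio is at least $e^{3hm}$. So for one of the two families the error is at least $hm=\Omega(\sqrt{m/\gamma})$. □

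## 4 Analysis of SampAlg without the Lipschitz property

Lemma 2 uses nothing about $D$ except that the rates of closed points are positive. It therefore applies to every distance measure allowed in [8].

**Theorem 2.** *Let $D$ satisfy (2), and let $P$ satisfy (1) with $\gamma\ge32/(\alpha\beta)^4$. Then* **SampAlg** *returns a $5/(\alpha\beta)^2$-approximation with probability at least $\frac1{10}(10k)^{-1/3}$.*

*Proof.* Put $L=(\alpha\beta)^{-2}$ and scale so that $\Delta_k=1$. For $p\in A_i$ and $x\in A_j$ with $j\neq i$, we have $D(x,c_j)\le D(x,c_i)$. So (2) gives
$$D(p,c_j)\le\tfrac1\beta\big(D(p,x)+D(x,c_i)\big)\le2L\,D(p,x)+L\,D(p,c_i).$$
Let $C\subseteq P\setminus A_i$ be nonempty. Deleting $c_i$ from the optimum and applying this inequality gives $1+\gamma\le L+2L\,\phi_C(A_i)$. Thus every closed point has rate at least $31L/2$.

Reweight the reference process by $W$. Each $w_i$ has conditional mean $1$, so this gives a probability measure under which the $\xi_i$ keep their joint law. Each $x_i$ with $i\ne i_0$ is now drawn from $A_i$, at the time it opens, with probability $D(x_i,C)/\phi_C(A_i)$.

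Lemmas 1 and 2 of [8], which generalize lemmas of [3] and use only (2), state the following. After adding a point of $A_i$ drawn in this way or uniformly, the expected cost of $A_i$ is at most $4Lv_i$. Let $Z'$ be the sum over $i$ of the cost of $A_i$ just after $x_i$ opens. Then $Z'\le5L$ with probability at least $1/5$. Also, $\max_i\xi_i\le\ln(10k)$ with probability at least $9/10$.

Both events hold with probability at least $1/10$. In that case $\phi_X(P)\le5L$ and
$$Y\le Z'\tau\le\tfrac{10}{31}\ln(10k).$$
Lemma 2 completes the proof. □

## 5 Conclusions and Open Problems

Under the separation condition of Jaiswal and Garg, the successful outputs of **SampAlg** behave like random transversals weighted by $e^{-T(X)\phi_X(P)}$. This determines the success probability of each instance, with an error of optimal order in the exponent. Our argument leaves the following questions open.

- What is the largest constant $c$ such that, for $\kappa=1$, the formula holds for all $\rho\le c\gamma$? Theorem 1 and Proposition 1 place it between $1/16$ and $1$.
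- What replaces the formula when $\gamma$ is small or $\rho$ exceeds $\gamma$? A successful run may then miss optimal clusters.
- Is there a comparable formula for measures that satisfy only (2), such as cubes of metrics?
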